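\documentclass{article}
\usepackage[textwidth=158mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\BOS}{\mathrm{BOS}}
\newcommand{\EOS}{\mathrm{EOS}}
\newcommand{\GPTL}{\mathrm{GPTL}^{-}}
\newcommand{\CPG}{\mathrm{CPG}}
\newcommand{\CPL}{\mathrm{CPL}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{Encoder--Decoder Transformers with Positional Encodings:\\
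Logical Characterizations and the Limits of\\ Eliminating Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ahvonen, Heiman, Kuusisto, Moreno and Selin characterized floating-point encoder--decoder transformers without positional encodings by a temporal logic and by distributed automata, and showed that autoregression can be eliminated from them. They left sinusoidal and rotary encodings open. First, we extend their characterization to every additive, rotary or relative encoding, periodic or not. Second, we determine exactly what transformers with additive or rotary encodings recognize and generate. For the standard frequencies, autoregression can be effectively eliminated from recognition but not from generation, outputs are ultimately uniformly recurrent, and termination and generation-equivalence are decidable. Finally, we show that elimination fails altogether when the same rounded sines and cosines are indexed by offsets, as in Transformer-XL. In one fixed floating-point format, such transformers generate all computable sequences up to auxiliary tokens. They also recognize an undecidable language, although they cannot recognize the words of even length.
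\end{abstract}

\section{Introduction}

An encoder--decoder transformer \cite{vaswani} reads a word with its encoder and writes another, token by token, with its decoder. Ahvonen et al.\ \cite{source} recently showed that with floating-point numbers and soft attention, this architecture is exactly as expressive as a temporal logic $\GPTL$ and a class of distributed automata called $\CPG$-automata. They deduced that its outputs are ultimately periodic and that autoregression can be eliminated. Both the recognized language and the generated sequences are described by sentences that merely count input tokens.

These results assume that there is no positional encoding, so the encoder cannot see the order of its input. Sinusoidal encodings \cite{vaswani} and rotary encodings (RoPE) \cite{su} are left open in \cite{source}, as is the broader question of what autoregression contributes. We address both questions.

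In Section~\ref{sec:char}, we extend the characterization. An encoding $\cE$ consists of an arbitrary finite-valued table and a mode of use, which is additive, rotary or relative. In the rotary mode we assume that inputs begin with a start token. The logic $\GPTL[\cE]$ and the $\CPG[\cE]$-automata see the rows of the table as labels. The all-zero additive table gives back the corresponding theorems of \cite{source}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every positional encoding $\cE$, encoder--decoder $\cE$-transformers, $\GPTL[\cE]$ and $\CPG[\cE]$-automata have the same expressive power. This holds before the final softmax, and it holds for token generation with or without the final softmax.
\end{restatable}

Section~\ref{sec:elim} concerns autoregression. For additive and rotary encodings, it reduces to a \emph{one-step program}: after a finite initial word, each token is a function of the previous token and the current row of the table. Below, $\CPL[\cE]$ is the part of the logic that speaks only about the input.

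\begin{restatable}{theorem}{thmabs}\label{thm:abs}
Let $\cE$ be additive or rotary. As token-generating systems, $\cE$-transformers and one-step programs over $\cE$ have the same expressive power. Accepting $\cE$-transformers recognize exactly the languages defined by sentences of $\CPL[\cE]$.
\end{restatable}

We then specialize to \emph{sinusoidal tables}, which consist of rounded sines and cosines with algebraic frequencies. They include the standard tables of \cite{vaswani,su}. A sequence is \emph{tabular} if it can ultimately be read off row by row from some table of rounded sines and cosines, with any real frequencies.

\begin{restatable}{theorem}{thmsin}\label{thm:sin}
Let $\cE$ be additive or rotary with a sinusoidal table.
\begin{enumerate}
\item The translations of Theorem~\ref{thm:abs} are computable. Termination, acceptance and generation-equivalence of $\cE$-transformers are decidable.
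\item Every infinite output sequence is ultimately uniformly recurrent.
\item Some infinite output sequence is not tabular.
\end{enumerate}
\end{restatable}

Our last theorem concerns \emph{offset transformers}, which index a sinusoidal table by the difference of two positions. One example is Transformer-XL \cite{dai}. Another is RoPE with the score evaluated as $\bq\cdot R_{j-i}\bk$ in place of $R_i\bq\cdot R_j\bk$. These two expressions agree over the reals. Over floats, they lie on opposite sides of the boundary of decidability.

\begin{restatable}{theorem}{thmrel}\label{thm:rel}
Fix a sinusoidal table, a wide floating-point format containing its entries, and a kind of offset transformer.
\begin{enumerate}
\item The projections of output sequences are exactly the finite words and the computable infinite sequences. Termination on a fixed input is undecidable.
\item If the table is used in self-attention only, then each recognized language is defined by a sentence, but no algorithm finds that sentence from the transformer.
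\item If the table is also used in cross-attention, then some transformer recognizes a $\Sigma^0_1$-complete language. No sentence defines this language.
\item No such transformer recognizes the words of even length.
\end{enumerate}
\end{restatable}

Here a projection renames or deletes tokens. Wideness is a mild condition on the exponent range, met by formats of the size of single precision or bfloat16.

\paragraph{Related work.}
The closest paper is \cite{source}. We reuse its cycle of translations and its observation that the decoder's information about the past stabilizes. Counting by underflow is due to Ahvonen et al.\ \cite{graph}. Our version needs only uniform attention and is therefore unaffected by rotations.

For decoder-only classifiers, it is known that finite-valued additive encodings act as unary numerical predicates \cite{yang,licotterell}, so the additive case of Theorem~\ref{thm:main} is the expected one. Jerad et al.\ \cite{jerad} characterize \emph{periodic} rotary and sinusoidal encodings by modular predicates. We borrow their use of the first token as an anchor. Li et al.\ \cite{rotary} determine the \emph{regular} languages recognized with non-periodic RoPE, and derive recurrence of the table from the transcendence of $\pi$. Our characterization is restricted neither to periodic tables nor to regular languages, and it covers cross-attention and generation.

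Theorem~\ref{thm:sin} uses results of Semenov (see \cite{msu}) and Pritykin \cite{pritykin} on automata that read recurrent words. Berth\'e et al.\ \cite{toric} apply Semenov's method to rotations by algebraic points of the unit circle. In our case those points are transcendental, and effectiveness comes from the Lindemann--Weierstrass theorem.

Earlier simulations of general computation draw on unbounded precision \cite{perez}, on attention that counts without bound \cite{jiang}, or on a context window that grows with the simulated space \cite{liwang}. None of these is available in Theorem~\ref{thm:rel}, and part (d) shows that our transformers are not Turing-complete as recognizers. Like Jiang et al.\ \cite{jiang}, we simulate counter machines. Our counters, however, are stored in the geometry of an irrational rotation. To our knowledge this construction is new.

\section{Preliminaries}

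A multiset is \textbf{capped at $k$} by lowering all multiplicities above $k$ to $k$. An infinite sequence is \textbf{uniformly recurrent} if each of its factors occurs infinitely often with bounded gaps. It is \textbf{ultimately} so if this holds after deleting a finite prefix. We write $\|\theta\|$ for the distance from $\theta$ to $2\pi\Z$.

\subsection{Two-sorted words}

Let $\Sigma$ be a finite set of tokens. A \textbf{two-sorted word} has a \textbf{prefix} or \textbf{input} in $\Sigma^+$ and a \textbf{suffix} in $\BOS\,\Sigma^*$. Occurrences of tokens are called \textbf{vertices}. The \textbf{position} $\pos(i)$ of a vertex is counted from $0$, separately in the prefix and the suffix. The \textbf{offset} of a pair $(i,j)$ is $\pos(i)-\pos(j)$.

\subsection{Floating-point numbers}

We use the formats $\cF(p,q)$ of \cite{source}. The least positive float is $f=2^{2-p-2^{q-1}}$. The finite floats are the numbers $m2^zf$ with integers $|m|<2^p$ and $0\le z<2^q$. We put $L=\ln(1/f)$. All operations, including $\exp$, round to the nearest float, with ties to even. As in \cite{source}, the terms of a sum are added in increasing order. We use the following \textbf{saturation property} \cite{gnn}: for each format there is a $k$ such that capping a multiset of floats at $k$ does not change its sum.

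\subsection{Encoder--decoder transformers}

The architecture is that of \cite{source}. Tokens are embedded as float vectors. An encoder layer applies self-attention and a two-layer ReLU MLP to the prefix. A decoder layer applies masked self-attention, cross-attention and an MLP to the suffix. All sub-layers have residual connections. A linear map, optionally followed by a softmax, gives the output.

In masked self-attention, the \textbf{visible} vertices are the strictly earlier suffix vertices. In the other two kinds of attention they are the prefix vertices. A head computes queries $\bq_i$, keys $\bk_j$ and values $\bv_j$ linearly. At vertex $i$, a visible $j$ has \textbf{score} $S_j=\bq_i\cdot\bk_j/\sqrt{d_k}$, \textbf{gap} $g_j=\max_{j'}S_{j'}-S_j$ and \textbf{weight} $w_j=e^{-g_j}/\sum_{j'}e^{-g_{j'}}$, all computed in floats. The head returns $\sum_jw_j\bv_j$, which is zero if nothing is visible.

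A \textbf{table} is a map $\tau:\Z\to\Gamma$ into a finite set of vectors of dyadic rationals, called \textbf{rows}. A \textbf{positional encoding} $\cE$ is a table together with one of three modes.
\begin{itemize}
\item \textbf{Additive} \cite{vaswani}. The row $\tau(\pos(i))$, padded with zeros, is added to the embedding of $i$.
\item \textbf{Rotary} \cite{su}. Here $\tau(m)=(c_1,s_1,\dots,c_D,s_D)$ and $d_k=2D$. Let $R_m$ be block diagonal with blocks $\left(\begin{smallmatrix}c_\ell&-s_\ell\\ s_\ell&c_\ell\end{smallmatrix}\right)$, where we require $R_0=I$. The query and key are replaced by $R_{\pos(i)}\bq_i$ and $R_{\pos(j)}\bk_j$.
\item \textbf{Relative} \cite{shaw}. Each head has look-up maps $a^K,a^V$ on $\Gamma$. If $\gamma$ is the row at the offset of $(i,j)$, the key and value are replaced by $\bk_j+a^K(\gamma)$ and $\bv_j+a^V(\gamma)$.
\end{itemize}
An \textbf{$\cE$-transformer} may use any one format that contains the entries of the table. In the rotary mode we assume that each input begins with a start token that it contains nowhere else. Only translations \emph{into} transformers use this assumption.

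A table is \textbf{sinusoidal} if
\[
\tau(m)=(\rd\cos m\omega_1,\ \rd\sin m\omega_1,\ \dots,\ \rd\cos m\omega_D,\ \rd\sin m\omega_D),
\]
where the $\omega_\ell$ are nonzero real algebraic numbers and $\rd$ rounds to a format with $p,q\ge3$. This may be the transformer's own format. The standard choice is $\omega_\ell=10000^{-(\ell-1)/D}$. By Lindemann's theorem \cite{baker}, $\omega_\ell/\pi$ is irrational, and $\cos m\omega_\ell$ and $\sin m\omega_\ell$ are transcendental for $m\ne0$. Hence no entry arises from a rounding tie, and $\tau$ is computable.

An \textbf{offset transformer} has a sinusoidal table and is of one of three kinds:
\begin{itemize}
\item a transformer in the relative mode;
\item its special case in the style of \textbf{Transformer-XL} \cite{dai}, where $a^V=0$ and $a^K$ is a linear map;
\item an \textbf{offset-rotary} transformer, whose scores are $\bq_i\cdot(R_{\pos(j)-\pos(i)}\bk_j)/\sqrt{d_k}$.
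\end{itemize}
A format is \textbf{wide} for the table if $p\ge3$ and its largest finite float exceeds $2^{p+6}L\sqrt{2D}$. For example, $\cF(24,8)$ and $\cF(8,8)$ are wide whenever $D\le2^{100}$.

\subsection{Logic}

In the additive and rotary modes, a vertex $i$ has the \textbf{vertex label} $\tau(\pos(i))$, and all pairs of vertices have one dummy \textbf{pair label}. In the relative mode, and for offset transformers, the label of a pair is the row at its offset, and the vertex label is a dummy. We omit dummy labels from the notation. The formulae of $\GPTL[\cE]$ are
\[
\varphi::=\top\mid a\mid\gamma\mid\neg\varphi\mid\varphi\wedge\varphi\mid\dia{G}^e_{\ge k}\varphi\mid\dia{P}^e_{\ge k}\varphi,
\]
where $a\in\Sigma\cup\{\BOS\}$, $\gamma$ is a vertex label, $e$ is a pair label and $k\ge1$. The atoms test the token and the label of the current vertex. The formula $\dia{G}^e_{\ge k}\varphi$ holds at $i$ if $\varphi$ holds at $k$ or more prefix vertices $j$ such that $(i,j)$ has label $e$. The modality $\dia{P}^e_{\ge k}$ counts earlier suffix vertices in the same way, and is false in the prefix. For a constant table this is the logic of \cite{source}, in which counting over the past is definable by nesting. A tuple of formulae outputs its string of truth values.

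A \textbf{sentence} of $\CPL[\cE]$ is a Boolean combination of statements ``at least $k$ input vertices satisfy $\varphi$'', where $\varphi$ has no past modality.

\subsection{Automata}

A \textbf{$\CPG[\cE]$-automaton} has finitely many states, which are bit strings. The initial state of a vertex is determined by its token and label. In each round, every vertex $i$ receives two multisets of pairs (state of $j$, label of $(i,j)$), both capped at a fixed $k$. In the first, $j$ ranges over the prefix. In the second, $j$ ranges over the suffix vertices before $i$. The new state is a function of the old state and the two multisets. After a fixed number of rounds, a fixed initial part of the state is the output.

\section{Characterizing encoder--decoder transformers via $\GPTL[\cE]$}\label{sec:char}

We compare the three models as in \cite{source}. Two objects are \textbf{equivalent} if their outputs agree at every suffix vertex of every two-sorted word. When translating from a transformer, floats are read as bit strings. When translating into one, bits are represented by the floats $0$ and $1$.

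A \textbf{token-generating system} is such an object together with a map from its outputs to $\Sigma\cup\{\EOS\}$. It starts from the suffix $\sigma_0=\BOS$ and obtains $\sigma_{t+1}$ from the output at suffix position $t$. It \textbf{terminates} on producing $\EOS$. Its \textbf{output sequence} is $\sigma_1\sigma_2\cdots$. Two systems are \textbf{generation-equivalent} if their output sequences agree on every input. A system \textbf{accepts} an input if it ever produces a designated token. Two classes have the \textbf{same expressive power} if each member of either has an equivalent (respectively, generation-equivalent) member in the other.

\thmmain*
\begin{proof}
(Sketch.) By saturation, each sub-layer is one round of an automaton, and each round is described by one level of modalities. For the translation into transformers, a head with uniform weights tries several scalings of its values at once. At the first scaling that does not underflow, every counted vertex contributes exactly $f$. Rotary labels are recovered by testing whether the weight of the first token underflows. The full proof is in Appendix~\ref{app:main}.
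\end{proof}

\section{Eliminating autoregression}\label{sec:elim}

\subsection{Additive and rotary encodings}

A \textbf{one-step program} over $\cE$ is a finite list of triples $(\chi,u,h)$. The $\chi$ are sentences, exactly one of which holds on each input. Each $u$ is a nonempty word over $\Sigma\cup\{\EOS\}$, and each $h$ maps $\Sigma\times\Gamma$ to $\Sigma\cup\{\EOS\}$. On an input satisfying $\chi$, the output sequence begins with $u$, continues by $\sigma_{t+1}=h(\sigma_t,\tau(t))$, and ends at the first $\EOS$. For a constant table, iterating $h$ gives the repetition-free periods of \cite{source}.

\thmabs*
\begin{proof}
By Theorem~\ref{thm:main}, replace the transformer by formulae, and let $k\ge1$ bound their thresholds. The \textbf{profile} of an input is its multiset of pairs (token, vertex label), capped at $k$. There are finitely many profiles, each described by a sentence. By induction, the truth of a subformula at a prefix vertex depends only on the profile and on the token and label of that vertex. So the profile decides every subformula $\dia{G}_{\ge k'}\psi$.

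Fix a profile. For each subformula $\psi$, let $H_t(\psi)$ be the number of suffix positions below $t$ that satisfy $\psi$, capped at $k$. All truth values at position $t$ are determined by $\sigma_t$, $H_t$ and $\tau(t)$. Hence
\begin{equation}\label{eq:step}
(\sigma_{t+1},H_{t+1})=\Theta(\sigma_t,H_t,\tau(t))
\end{equation}
for a map $\Theta$ computable from the formulae and the profile. We let states with token $\EOS$ be absorbing. The sequence $H_t$ is nondecreasing and bounded, so it equals some $H$ from some $N\ge1$ on. Take $u=\sigma_1\cdots\sigma_N$, and let $h(\sigma,\gamma)$ be the first component of $\Theta(\sigma,H,\gamma)$. This gives a one-step program. It also shows that acceptance depends only on the profile, so the language is defined by a sentence.

Conversely, sentences are formulae in these modes, and $\dia{P}_{\ge t}\top$ says that the position is at least $t$. So formulae define the next token of any one-step program, and Theorem~\ref{thm:main} gives a transformer. The language of a sentence $\chi$ is recognized by a program that accepts at once on $\chi$ and terminates at once on $\neg\chi$.
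\end{proof}

\subsection{Sinusoidal tables}

The preceding proof does not say how to find $N$, or whether the remaining recursion is needed. We settle both points for sinusoidal tables. An infinite sequence is \textbf{tabular} if, for all large $t$, its $t$th token is a fixed function of $\tau'(t)$. Here $\tau'$ is defined like a sinusoidal table, but with arbitrary real frequencies. Every ultimately periodic sequence is tabular. Since $H_t$ stabilizes, so is whatever an additive or rotary sinusoidal transformer outputs along a blank suffix $\BOS\,aaa\cdots$ without autoregression.

\thmsin*
\begin{proof}
(Sketch.) Equation~\eqref{eq:step} describes a finite automaton reading the table. The table codes a minimal rotation of a torus, and algebraic independence makes its set of factors decidable. This yields (a) and (b). For (c), the transformer outputs the parity of the number of visits to an arc. The full proof is in Appendix~\ref{app:sin}.
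\end{proof}

\subsection{Sinusoidal tables indexed by offsets}

A \textbf{projection} of a sequence is its image under a map that sends each token to a letter or to the empty word. In the next theorem, transformers may use any finite vocabulary.

\thmrel*
\begin{proof}
(Sketch.) Place each time $t$ at the angle $t\omega_1$. Attention compares the current angle with points determined by earlier marked times. A pair of sets of marks, called a ladder, can thereby wait for the rotation to come closer to $0$ than before. Whenever the rotation is very near $0$, it replays its beginning almost exactly. We show that a finite control can wait for such a moment, and that the $m$th advance of a ladder then takes exactly $N_m$ steps, for a fixed increasing sequence $(N_m)$. Two ladders started together therefore finish together iff they have advanced equally often. This is a zero test, so we can simulate counter machines. Part (d) follows from saturation. The full proof is in Appendix~\ref{app:rel}.
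\end{proof}

\section{Conclusion}

The correspondence between encoder--decoder transformers, temporal logic and distributed automata survives the addition of positional encodings. The role of autoregression, however, depends on where the table is consulted. Without a table, autoregression can be removed from both generation and recognition \cite{source}. With sines and cosines indexed by positions, it can still be removed from recognition, effectively. With offsets in self-attention this remains possible, but not effectively. With offsets in cross-attention as well, it is impossible.

\paragraph{Limitations.}
As in \cite{rotary}, sinusoidal tables round the sines and cosines of exact angles. An implementation that makes the table periodic is covered by Theorems~\ref{thm:main} and~\ref{thm:abs}, but not by Theorems~\ref{thm:sin} and~\ref{thm:rel}. The translation from logic in Theorem~\ref{thm:main} may need a larger format than that of the table, whereas Theorem~\ref{thm:rel} does not. For Transformer-XL and offset-rotary heads, we prove only that the logic is an upper bound. We omit layer normalization and make no claim about efficiency or learnability.

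\appendix

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

We give three translations, all of them effective.

\begin{lemma}[Transformers $\Rightarrow$ automata]\label{lem:ta}
Every $\cE$-transformer has an equivalent $\CPG[\cE]$-automaton. So does every offset transformer, with $\cE$ its table in the relative mode.
\end{lemma}
\begin{proof}
A state records the current feature vector, the token, the vertex label, the sort and the index of the next sub-layer. The first round finds the sort: a vertex lies in the suffix iff its token is $\BOS$ or its second multiset is nonempty. Each later round performs one sub-layer on the vertices of the appropriate sort.

MLPs, residual connections and the output map are local. For a head at $i$, the score and value of $j$ are determined by the state of $i$ and the pair (state of $j$, label of $(i,j)$). The maximal score depends only on which such pairs occur. The denominator, and then each output coordinate, is the sum of an image of the multiset of these pairs. If two multisets agree when capped at $k$, so do their images under any map. By saturation, a capped multiset therefore determines the result.
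\end{proof}

\begin{lemma}[Automata $\Rightarrow$ logic]\label{lem:al}
Every $\CPG[\cE]$-automaton has an equivalent tuple of formulae.
\end{lemma}
\begin{proof}
We define formulae $\varphi^n_s$ saying that the state after $n$ rounds is $s$. For $n=0$, a Boolean combination of atoms suffices. A given pair of capped multisets in round $n+1$ is described by a Boolean combination of the formulae $\dia{G}^e_{\ge k'}\varphi^n_s$ and $\dia{P}^e_{\ge k'}\varphi^n_s$ with $k'\le k$. Let $\varphi^{n+1}_s$ be the disjunction of the descriptions of all triples (old state, first multiset, second multiset) that lead to $s$. Each output bit is a disjunction of formulae for the last round.
\end{proof}

The remaining translation rests on two observations. They hold in all sufficiently large formats used below, and in all wide formats.

\paragraph{Local computation.}
A sub-layer with zero parameters is the identity. We reserve scratch coordinates that start at $0$ and are written once. An MLP can write $\ReLU(1-x)$ and $\ReLU(x+y-1)$, which are negation and conjunction on bits. Distinct floats differ by at least $f$, so for a float $c$ the number $\ReLU(f-\ReLU(x-c))$ is $f$ if $x\le c$ and $0$ otherwise. Repeated doubling turns $f$ into $1$. Thus a stack of MLPs computes any Boolean-valued function of finitely many coordinates. The coordinates we test are table entries or lie in $[0,2^p]$, so nothing overflows.

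\paragraph{Weights.}
The terms of a softmax denominator lie in $[0,1]$, and one of them is $1$. Since $2^p+1$ rounds to $2^p$, the denominator lies in $[1,2^p]$. Monotonicity of rounding gives the following.
\begin{itemize}
\item[(W1)] The vertices of maximal score share a weight in $[2^{-p},1]$.
\item[(W2)] A gap of at least $L+1$ gives weight $0$, because $e^{-L-1}<f/2$.
\item[(W3)] A gap of at most $L-p$ gives a positive weight, because $e^{p-L}\ge2^pf$.
\end{itemize}
With values in $\{0,1\}$, a head thus reveals whether some vertex of value $1$ has positive weight.

\begin{lemma}[Logic $\Rightarrow$ transformers]\label{lem:lt}
Every tuple of $\GPTL[\cE]$-formulae has an equivalent $\cE$-transformer.
\end{lemma}
\begin{proof}
Choose $p$ large, with $2^p$ above all thresholds, and then choose $q$ large. The embedding holds a constant $1$ and a one-hot code of the token, away from the coordinates of an additive table.\footnote{In \cite{vaswani} the table fills all $d$ coordinates. This is harmless. The table for $d$ is part of the table for every multiple of $d$, and the first MLP can clear a surplus coordinate $x$ by adding $\ReLU(-x)-\ReLU(x)$. Token bits embedded as $0$ or $4$ are recovered by comparison with $2$.} The encoder evaluates the subformulae in turn at all prefix vertices. The decoder then does so at all suffix vertices, using cross-attention for $\dia{G}$ and masked self-attention for $\dia{P}$. It remains to treat modalities and vertex labels.

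\emph{Counting.} Suppose the vertices in a set $X$ have maximal score and the value $(f,2f,\dots,2^pf)$, and every other visible vertex has weight $0$ or value $0$. If $X$ is empty, the head returns zero. Otherwise let $w$ be the weight from (W1), and let $z\in\{0,\dots,p\}$ be least with $w2^z>1/2$. Then $w2^z\le1$. So the product $w\cdot2^zf$ rounds to $f$, and the products in earlier coordinates round to $0$. The first nonzero output coordinate is therefore $\min(|X|,2^p)f$. A local computation now decides whether $|X|\ge k$.

\emph{Modalities.} Give the vertices satisfying $\varphi$ the value above, and give the others the value $0$. In the additive and rotary modes, take all queries and keys to be zero. In the relative mode, take $d_k=1$, $\bq_i=1$ and $\bk_j=0$. To count along the label $e$, set $a^K(e)=0$ and $a^K(e')=-M$ for $e'\ne e$, where $M\ge L+1$ is a float. By (W2), the count is correct provided some visible vertex has pair label $e$. An extra value coordinate, in which $a^V$ is the indicator of $e$, tells whether one does. If none does, the count is $0$.

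\emph{Vertex labels.} In the additive mode they are read locally. In the rotary mode, call the start token and $\BOS$ the anchors of the prefix and the suffix. Their keys are not rotated. Let $y$ be one of $\pm c_\ell,\pm s_\ell$ at the position of the querying vertex. Let $y_0<y_1$ be consecutive members of the finite set consisting of $0$ and the absolute values of the table entries. It suffices to distinguish $y\le y_0$ from $y\ge y_1$.

Use self-attention with query $(M',0)$ in block $\ell$, where $M'$ is the float nearest to $2L\sqrt{d_k}/(y_0+y_1)$. Give the anchor a suitable signed unit vector as its key, and give all other vertices the key $0$. The other vertices then have score $0$, and the anchor has score
\[
-\frac{2y}{y_0+y_1}\,L\,\bigl(1+O(2^{-p})\bigr),
\]
with an absolute implied constant. We have $2y_0/(y_0+y_1)<1<2y_1/(y_0+y_1)$. As $q$ grows, $L$ tends to infinity, while the largest float grows exponentially in $L$. Suppose that some vertex besides the anchor is visible. For large $p$ and then large $q$, the gap of the anchor is at least $L+1$ when $y\ge y_1$ and at most $L-p$ when $y\le y_0$. Now (W2) and (W3) separate the two cases.

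If no other vertex is visible, the querying vertex is the only prefix vertex or has suffix position $0$ or $1$. Counting detects these cases, and the label is then the constant $\tau(0)$ or $\tau(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three lemmas give the claim before the softmax. When passing from formulae to automata through a transformer, one extra round converts the floats $0,1$ back to bits.

For generation, a final softmax can be absorbed into the map from outputs to tokens. Conversely, the token chosen by a tuple of formulae is a function of its truth values. The transformer of Lemma~\ref{lem:lt} can therefore output $0$ in the coordinate of that token and $-M$ elsewhere. By (W2), the softmax of this vector is exactly the one-hot code of the token.
\end{proof}

\section{Proofs for Theorem~\ref{thm:sin}}\label{app:sin}

We first examine the table and then the automata that read it.

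\begin{lemma}\label{lem:table}
Let $\tau$ be sinusoidal. Every word that occurs in $(\tau(m))_{m\in\Z}$ occurs in every sufficiently long segment of it. Whether a given word occurs is decidable.
\end{lemma}
\begin{proof}
Compute a basis $\beta=(\beta_1,\dots,\beta_b)$ of the additive group generated by the frequencies, and write $\omega_\ell=a_\ell\cdot\beta$ with $a_\ell\in\Z^b$. As $\pi$ is transcendental, $\beta_1,\dots,\beta_b,2\pi$ are linearly independent over $\Q$. By Kronecker's theorem, every forward orbit of translation by $\beta$ is dense in the torus $(\mathbb R/2\pi\Z)^b$.

For a word $u=u_0\cdots u_{n-1}$ of rows, let $O_u$ be the set of points $\theta$ of the torus with the following property. For all $j<n$ and all $\ell$, the cosine and sine of $a_\ell\cdot(\theta+j\beta)$ lie in the interiors of the intervals that round to the corresponding entries of $u_j$. The set $O_u$ is open. There are no rounding ties, so $u$ occurs at $m$ iff $m\beta\in O_u$. Hence $u$ occurs iff $O_u\ne\emptyset$. In that case finitely many of the sets $O_u-j\beta$ with $j\ge0$ cover the torus, which proves the first claim.

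The rounding intervals have rational endpoints. So ``$O_u\ne\emptyset$'' is a first-order statement over the real field with the parameters $t_h=\tan(\beta_h/2)$. Tarski's quantifier elimination turns it into a Boolean combination of sign conditions on integer polynomials in $t_1,\dots,t_b$. The Lindemann--Weierstrass theorem \cite{baker} says that the exponentials of $\Q$-linearly independent algebraic numbers are algebraically independent. It applies to $e^{\mathrm i\beta_h}=(1+\mathrm it_h)/(1-\mathrm it_h)$, so the $t_h$ are algebraically independent. A nonzero polynomial therefore does not vanish at them, and numerical approximation finds its sign.
\end{proof}

The next lemma is a case of Semenov's theorem (see \cite{msu}). We include a proof to show that it is uniform in all its data.

\begin{lemma}\label{lem:semenov}
Let $x$ be a computable, uniformly recurrent sequence with a decidable set of factors. Then one can compute the set of states that a given deterministic finite automaton visits on $x$.
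\end{lemma}
\begin{proof}
Fix a state $z$. For a factor $v$, let $Z(v)$ be the set of states from which reading $v$ visits $z$. Begin with any nonempty factor $v$. Find by search an $n$ such that every factor of length $n$ contains $v$. Each factor $yv$ that begins with $v$ satisfies $Z(yv)\supseteq Z(v)$. If the inclusion is strict for one with $1\le|y|\le n$, replace $v$ by $yv$ and repeat. This process stops, since $Z(v)$ grows.

Consider the final $v$, and suppose the run enters an occurrence of $v$ in a state outside $Z(v)$. The next occurrence begins at most $n$ steps later. So the run avoids $z$ up to the end of that occurrence, and in particular enters it outside $Z(v)$. By induction, $z$ is visited iff it is visited by the end of the first occurrence of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sin}]
(a) For each profile, apply Lemmas~\ref{lem:table} and~\ref{lem:semenov} to the automaton \eqref{eq:step} reading $\tau(0)\tau(1)\cdots$. The visited states decide termination and acceptance. They also determine the final value $H$, after which simulation finds $N$. So the translations are computable.

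For two transformers and one input, the same lemmas applied to the product automaton decide whether the output sequences differ. It remains to bound the inputs. Take a common cap $k$, and compute an $n$ such that every row that occurs in $\tau$ occurs at least $k|\Sigma|$ times among positions $1,\dots,n$. Consider an input with more than $n+1$ tokens, and a row $\gamma$ that occurs. On the nonzero positions labelled $\gamma$, the capped token counts sum to at most $k|\Sigma|$, and one of them equals $k$. We can reproduce these counts on the positions in $1,\dots,n$ labelled $\gamma$, filling spare positions with a token whose count is $k$. Keeping the first token, we obtain an input of length $n+1$ with the same profile. So only finitely many inputs need checking.

(b) Pritykin \cite{pritykin} proved that a finite automaton that emits one letter per letter read maps ultimately uniformly recurrent sequences to ultimately uniformly recurrent sequences. Apply this to \eqref{eq:step}, using Lemma~\ref{lem:table}.

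(c) Put $\omega=\omega_1$. Let $u_j=1$ if $\rd\cos j\omega>1/2$, and $u_j=0$ otherwise. Then $u_j=1$ iff $\|j\omega\|<\eta$, where $\cos\eta\in(1/2,1)$ is rational. A one-step program outputs $z_t=\sum_{j<t}u_j\bmod2$. Suppose that for large $t$, $z_t$ is a function of $\tau'(t)$, where $\tau'$ has real frequencies $\omega'_\ell$.

Choose a time $t_1$ at which no frequency with $\omega'_\ell/\pi\notin\Q$ gives a rounding tie. Only finitely many times are excluded. There is a $\delta>0$ such that $\tau'(t)=\tau'(t_1)$ whenever $\|(t-t_1)\omega'_\ell\|<2\delta$ for all $\ell$. (If $\omega'_\ell/\pi\in\Q$, a small $\delta$ forces this distance to be $0$.) Call $t$ good if all these distances are below $\delta$. Orbits of torus rotations return to each neighbourhood of their starting point with bounded gaps, so consecutive good times are at most some $B$ apart.

By simultaneous approximation, choose $m\ge1$ with all $\|m\omega'_\ell\|<\delta$ and with $\|m\omega\|>0$ as small as we like. Then $z_{t+m}=z_t$ for all large good $t$. Hence for large consecutive good times $t<t'$, the number of $j\in[t,t')$ with $u_j\ne u_{j+m}$ is even.

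By density there are infinitely many such $j$, and for each of them $j\omega$ is within $\|m\omega\|$ of $\pm\eta$. Two of them at distance $d\in\{1,\dots,B\}$ would place $d\omega$ within $2\|m\omega\|$ of $0$ or $\pm2\eta$. But $d\omega$ is none of these angles, since $\cos d\omega$ is transcendental and $\cos2\eta$ is rational. So for small $\|m\omega\|$, each interval $[t,t')$ contains at most one such $j$, and infinitely many contain exactly one. This is a contradiction.
\end{proof}

\section{Proofs for Theorem~\ref{thm:rel}}\label{app:rel}

We use only the frequency $\omega=\omega_1$ and its entries $c,s$. Angles are taken modulo $2\pi$ and represented in $(-\pi,\pi]$. Let $x_t$ be the angle $t\omega$. We refer to suffix positions as \textbf{times}.

\subsection{Testing arcs}

For a set $V$ of angles, the \textbf{test} $\dia{V}\varphi$ asks whether $\varphi$ holds at some visible vertex whose offset $m$ has $m\omega\in V$. We write $[\varphi]$ for the stored truth value of $\varphi$.

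\begin{lemma}\label{lem:arc}
For each kind of offset transformer there are a number $n_0$ and an arc $U=(\eta',\eta)$, with $-\pi<\eta'<0<\eta<\pi$ and with neither endpoint in $\omega\Z$, such that the following holds. If $V$ is $U$, $-U$ or the complement of either, then one head followed by MLPs computes $\dia{V}\varphi$, provided at least $n_0$ vertices are visible and not all of them satisfy $\varphi$.
\end{lemma}
\begin{proof}
By wideness, there is a power of two $M\ge2^{p+3}L\sqrt{2D}$ with $4M$ finite. The endpoints of the arcs below are jumps of $\rd\cos$ or $\rd\sin$. So they are computable and do not lie in $\omega\Z$, and we disregard them.

\emph{Transformer-XL, and hence the relative mode.} Let $U=-U=\{\theta:\rd\cos\theta>1/2\}$. Choose $n_0$ so that any $n_0$ consecutive offsets include one with $c=1$ and one with $c=-1$. Take $d_k=1$ and the query $M$. For $V=U$ use the key $(1/2-2^{-p})[\varphi]+c$. For the complement use $(3/2)[\varphi]-c$.

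The float after $1/2$ is $1/2+2^{-p}$. So a $\varphi$-vertex has key at least $1$ if its offset angle lies in $V$, and at most $1-2^{-p}$ otherwise. All other vertices have key at most $1$. If the test holds, a $\varphi$-vertex therefore has maximal score. If it fails, a visible vertex with $c=1$ (respectively $c=-1$) does not satisfy $\varphi$ and has key $1$. Then all $\varphi$-vertices have weight $0$ by (W2).

\emph{Offset-rotary.} Let $U=\{\theta:\rd\cos\theta>\rd\sin\theta\}$. This set lies in $(-3\pi/4,\pi/4)$ and contains a neighbourhood of $[-\pi/2,0]$. The function $\rd\cos-\rd\sin$ is monotone on each of the two remaining pieces, so $U$ is an arc. An offset angle lies in $\pm U$ iff $y=c\mp s$ is positive. One of $|c|,|s|$ is at least $1/2$, so $y=0$ or $|y|\ge2^{-p-1}$.

The key $([\varphi],0,0,\dots)$ and a query $(\pm M,\pm M,0,\dots)$ produce either of the scores $\pm My[\varphi]/\sqrt{d_k}$, up to rounding. Nonzero scores have absolute value at least $L+1$. With the plus sign, the vertices failing $\varphi$ have weight $0$ iff some $\varphi$-vertex has $y>0$. With the minus sign, some $\varphi$-vertex has positive weight iff some $\varphi$-vertex has $y\le0$. Here $n_0=2$ suffices.
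\end{proof}

\subsection{Circle machines}

The \textbf{cut points} of a time $j$ are the angles $j\omega-\eta$ and $j\omega+\eta$. None of them equals any $x_t$. For a finite set $X\ni0$ of times, let $r^+(X)$ be the least positive and $r^-(X)$ the greatest negative cut point of a time in $X$. Put
\[
r^\pm_n=r^\pm(\{0,\dots,n\}),\qquad \varepsilon_n=\min(r^+_n,-r^-_n).
\]
By density, both $r^+_n$ and $r^-_n$ tend monotonically to $0$. Since $\varepsilon_n=\min_{|d|\le n}\|d\omega\pm\eta\|$, we have
\begin{equation}\label{eq:sep}
|x_i-z|\ge\varepsilon_n\quad\text{whenever $i\le n$ and $z$ is a cut point of a time $j\le n$.}
\end{equation}

Fix $0<\delta<\eta$ such that $4\delta$ is less than the lengths of $U$ and of its complement. For $0<|y|\le4\delta$,
\begin{equation}\label{eq:local}
\eta+y\in U\iff y<0,\qquad -\eta+y\in-U\iff y>0.
\end{equation}
Choose $J$ such that $\omega,2\omega,\dots,J\omega$ meet every open arc of length $\delta$. Let $n_1=\max(J,n_0,2)$. Choose $N_0>n_1$ with $|r^\pm_{N_0}|<\min(|r^\pm_{n_1}|,\delta/2)$ for both signs.

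A \textbf{circle machine} has a finite control and finitely many \textbf{registers}. Each register holds a set of times, initially $\{0,\dots,N_0\}$. At each time $t>N_0$, the control state determines which registers are \textbf{active}. For all registers $X$ and $Y$, the control learns whether
\[
r^+(Y)<x_t<r^+(X)\qquad\text{and whether}\qquad r^-(X)<x_t<r^-(Y).
\]
Then $t$ is inserted into the active registers, and the control moves to its next state.

\begin{lemma}\label{lem:machine}
From a circle machine one can construct an offset transformer of the given kind whose token at each time $t>N_0$ records the control state at time $t$. It makes no use of cross-attention.
\end{lemma}
\begin{proof}
The token at time $t$ holds the control state and the $J$ bits $[(t-i)\omega\in U]$ for $1\le i\le J$. The new bit for the next token is given by $\dia{U}\BOS$. The tokens up to time $N_0+1$ are hard-wired, each determining its successor. Those at times $n_1,\dots,N_0$ count as active for all registers. Omitting the earlier times changes no value $r^\pm(X)$. Whether a time belongs to a register is thus visible in its token.

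The stored bits determine $x_t$ to within $\delta$. Indeed, if $\|\theta-\theta'\|\ge\delta$, then the angles $y$ with $\theta-y\in U$ and $\theta'-y\notin U$ include an arc of length $\delta$, and so they include one of $\omega,\dots,J\omega$. Hence for each $\theta\in\{0,\eta,-\eta\}$, the token yields a flag that is on if $\|x_t-\theta\|<\delta$ and off if $\|x_t-\theta\|>2\delta$. Call the cut point $j\omega\mp\eta$ flagged if the flag for $\pm\eta$ is on at time $j$.

If the flag for $0$ is off at time $t$, then $|x_t|\ge\delta$ and all answers to the control are negative. Suppose it is on. Let $z$ be a flagged cut point of an earlier time $j$, so that $|x_t-z|\le4\delta$. By \eqref{eq:local}:
\begin{itemize}
\item if $z=j\omega-\eta$, then $z>0$ iff $j\omega\notin U$, and $z<x_t$ iff $(t-j)\omega\in-U$;
\item if $z=j\omega+\eta$, then $z>0$ iff $j\omega\in-U$, and $z<x_t$ iff $(t-j)\omega\notin U$.
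\end{itemize}
The sign of $z$ is therefore computed at time $j$ by $\dia{\pm U}\BOS$. Two further tests at time $t$ decide whether a time in $X$ has a flagged cut point $z$ with $0<z<x_t$. This is equivalent to $r^+(X)<x_t$, because $r^+(X)$ is less than $\delta$ and so is flagged. The condition $x_t<r^-(X)$ is symmetric.

We use tests only at times $t\ge n_1$, and each tested formula fails at time $0$ or at time $1$. So Lemma~\ref{lem:arc} applies. A local computation then produces the next token.
\end{proof}

\subsection{Clocks and ladders}

A \textbf{ladder} is a pair of registers, called front and back, which are inactive except as follows. In an \textbf{advance} started at time $s$, the back is active from time $s+1$ up to and including the first time $t>s$ at which
\[
r^+(\text{back})<x_t<r^+(\text{front}).
\]
The advance then ends, and the two registers exchange names. So between advances we always have $r^+(\text{front})\le r^+(\text{back})$.

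The \textbf{right clock} is a ladder that advances without interruption from time $N_0$ on. Its advances end at the \textbf{right ticks} $N_1<N_2<\cdots$. Put $\rho_m=r^+_{N_m}$. We claim that $r^+(\text{front})=\rho_m$ after the $m$th advance, and that
\begin{equation}\label{eq:tick}
N_m=\min\{t\ge1: r^+_{t-1}<x_t<\rho_{m-1}\}.
\end{equation}
At a time $t$ in the $m$th advance, the two registers together hold $\{0,\dots,t-1\}$. By induction the front has value $\rho_{m-1}$. So the back has a smaller value iff $r^+_{t-1}<\rho_{m-1}$, and its value is then $r^+_{t-1}$. The set in \eqref{eq:tick} contains no $t\le N_{m-1}$, and it is nonempty by density. This proves the claim.

In particular, $r^+_t$ changes strictly between any two consecutive right ticks, and $\rho_m<x_{N_m}<\rho_{m-1}$. The \textbf{left clock} is the mirror image, defined with $r^-$. The value $r^-_t$ changes strictly between any two consecutive \textbf{left ticks}.

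A \textbf{pause} waits for three further left ticks and then for three further right ticks. The next lemma shows that this fixed amount of waiting brings the rotation very close to $0$, however well $\omega/\pi$ is approximated by rationals.

\begin{lemma}\label{lem:pause}
If a pause begins at time $n\ge N_0$ and ends at time $s$, then $0<x_s<\varepsilon_n$.
\end{lemma}
\begin{proof}
The value $r^-_t$ changes at least twice between the first and the third left tick. Together with $r^-_n$, this gives three increasing cut points in $[r^-_n,0)$ that belong to increasing times. Two of them have the same sign in front of $\eta$. Let $d$ be the difference of their times. Then $0<x_d<-r^-_n$, and $d$ is smaller than the time of the third left tick.

Between the first two of the following right ticks there is a time $t>d$ with $r^+_t<r^+_{t-1}$. So $r^+_t$ is a cut point of $t$, and $r^+_t-x_d$ is a cut point of the earlier time $t-d$. The latter is less than $r^+_{t-1}$ and hence is not positive. Therefore $r^+_t\le x_d<-r^-_n$. Also $r^+_t<r^+_n$, so $r^+_t<\varepsilon_n$. By \eqref{eq:tick}, the third right tick $s$ satisfies $0<x_s<r^+_t$.
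\end{proof}

An advance started this close to $0$ replays the corresponding advance of the clock.

\begin{lemma}\label{lem:replay}
Suppose that, for each $m$, the $m$th advance of a ladder (if there is one) starts at a time $s_m$ with $0<x_{s_m}<\varepsilon_{N_{m+1}}$. Then it ends at time $s_m+N_m$ and leaves $r^+(\text{\rm front})=\rho_m+x_{s_m}$.
\end{lemma}
\begin{proof}
Put $y_m=x_{s_m}$ and $y_0=0$, and use induction on $m$. Before the $m$th advance, the front has value $\rho_{m-1}+y_{m-1}$. The old times in the back have no smaller positive cut point, so they cannot end the advance.

The angle and the cut points of time $s_m+j$ are those of time $j$, shifted by $y_m$. All $\rho_i$ and $y_i$ are below $\delta/2$, so the angles that matter do not wrap around. For $1\le n\le N_m$, the stopping condition at time $s_m+n$ thus says that some cut point $z$ of a time in $\{1,\dots,n-1\}$ satisfies
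\begin{equation}\label{eq:shift}
0<z+y_m<x_n+y_m<\rho_{m-1}+y_{m-1}.
\end{equation}
Both $y_m$ and $y_{m-1}$ lie in $[0,\varepsilon_{N_m})$. By \eqref{eq:sep}, we have $|z|\ge\varepsilon_{N_m}$ and $|x_n-\rho_{m-1}|\ge\varepsilon_{N_m}$. Hence \eqref{eq:shift} is equivalent to $0<z<x_n<\rho_{m-1}$. The cut points $\pm\eta$ of time $0$ play no role, since $\eta>\rho_0$. So the stopping condition is $r^+_{n-1}<x_n<\rho_{m-1}$. By \eqref{eq:tick}, it first holds at $n=N_m$.

By then the back has received the times $s_m+1,\dots,s_m+N_m$. The shift by $y_m$ moves no cut point of a time $j\le N_m$ across $0$. So the least positive cut point of the new times is $\rho_m+y_m$. By \eqref{eq:shift}, it is below the positive cut points of the old times.
\end{proof}

\subsection{Counters}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
(a) The table is computable, so every projection of an output sequence is finite or computable. For the converse we use counter machines with instructions to increment, decrement, test for zero, print a letter and halt. They simulate Turing machines effectively \cite{minsky}. Hence they print all finite words and all computable sequences, and their halting problem is undecidable.

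We simulate a counter machine by a circle machine. Each counter is a pair of ladders. Its value is the number of advances of the first minus that of the second. The control runs both clocks throughout. It waits until time $N_2$ and then executes one instruction per round. A round consists of a pause, followed by the required advances, which start at the end of the pause. An increment advances the first ladder, a decrement advances the second, and a zero test advances both.

Every pause contains a right tick, so the $k$th pause begins no earlier than $N_{k+1}$. By Lemma~\ref{lem:pause}, it ends at a time $s$ with $0<x_s<\varepsilon_{N_{k+1}}$. An advance in round $k$ is the $m$th of its ladder for some $m\le k$, and $\varepsilon_{N_{k+1}}\le\varepsilon_{N_{m+1}}$. So by Lemma~\ref{lem:replay} it takes exactly $N_m$ steps. The $N_m$ are distinct. Hence the two advances of a zero test end simultaneously iff the counter is zero, and they leave its value unchanged.

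Lemma~\ref{lem:machine} gives a transformer. A print instruction passes once through a control state that carries the printed letter, and the projection deletes all other tokens. On halting, the transformer produces the accepting token and then $\EOS$. Thus both termination and acceptance on a fixed input are undecidable.

(b) Suppose that cross-attention does not use the table. By the proof of Lemma~\ref{lem:ta}, the decoder then depends on the input only through the capped multiset of final encoder vectors. By Lemmas~\ref{lem:ta} and~\ref{lem:al}, having a given final vector is expressed by a formula. Past modalities can be removed from this formula because they are false in the prefix. So each of the finitely many capped multisets is described by a sentence, and the language is defined by a disjunction of these. The truth of a sentence on a given input is decidable. An algorithm that found the sentence would therefore decide acceptance for the transformers of (a).

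(c) Take a counter machine whose set of halting inputs $e\ge1$ is $\Sigma^0_1$-complete. We precede its simulation by loading rounds. At the end $s$ of the pause in a loading round, cross-attention evaluates $\dia{-U}b$ for an input token $b$. If the test holds, the first counter is incremented and another loading round follows. Otherwise the simulation begins.

Let $s_1<s_2<\cdots$ be the ends of the pauses in the run in which every such test holds. They are computable. They are right ticks, so $\delta/2>x_{s_1}>x_{s_2}>\cdots>0$. Given $e$, density lets us find by search a $j\ge n_0$ whose cut point $z=j\omega-\eta$ satisfies $x_{s_{e+1}}<z<x_{s_e}$. On the input $a^jb$, Lemma~\ref{lem:arc} applies. By \eqref{eq:local}, the test at the end $s$ of a pause holds iff $z<x_s$. So exactly $e$ is loaded, and $a^jb$ is accepted iff the machine halts on $e$.

The recognized language is thus $\Sigma^0_1$-hard, and it is computably enumerable by simulation. No sentence defines it, since sentences define decidable languages.

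(d) Let $k$ be the cap of the automaton from Lemma~\ref{lem:ta}. By Lemma~\ref{lem:table}, there is an $n'$ such that every row that occurs in $\tau$ occurs at least $k$ times among any $n'$ consecutive offsets. Consider the inputs $a^n$ with $n\ge n'$. By induction on the rounds, all input vertices share one state, which does not depend on $n$. Indeed, the first multiset received by any vertex pairs that state with every occurring row, with multiplicity $k$. Hence all these inputs have the same output sequence. In particular, $a^{n'}$ and $a^{n'+1}$ are both accepted or both rejected.
\end{proof}

\end{document}
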